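\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mle}{\hat\gamma_{\mathrm{MLE}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Sequential Pseudo-Likelihood Estimation of Dynamic Discrete Games without Equilibrium Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficient pseudo-likelihood ($k$-EPL) sequence of Dearing and Blevins (2025) reproduces the maximum likelihood estimator of a dynamic discrete game when the data come from a regular Markov perfect equilibrium. We remove the regularity requirement by introducing a Polynomial Pseudo-Likelihood ($k$-PPL) sequence. Each step factors one Jacobian and builds pseudo-regressors by linear algebra. It then searches over one variable for each structural parameter and one for each nearly degenerate equilibrium condition. In any logit or probit game with payoffs linear in parameters, and at any point-identified equilibrium, every iterate is asymptotically equivalent to maximum likelihood. No rank condition is placed on the equilibrium conditions. With probability $1-O(N^{-1/2}\ln N)$, the iterates converge quadratically to the global maximum likelihood estimate, from a neighborhood of the truth that does not shrink with the sample size $N$. Both results are uniform over compact sets of identified equilibria. A duopoly example shows that $k$-EPL can lose both asymptotic equivalence and convergence when regularity fails.

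\medskip
\noindent\textbf{Keywords:} dynamic discrete games, irregular equilibria, pseudo-likelihood, uniform asymptotics.

\noindent\textbf{JEL Classification:} C13, C57, C63, C73.
\end{abstract}

\section{Introduction}

The maximum likelihood estimator (MLE) of a dynamic discrete game solves
\[
\max_{(\theta,Y)\in\Theta\times\mathcal Y}\ Q_N(\theta,Y)\qquad\text{subject to}\qquad G(\theta,Y)=0 .
\]
Here $Q_N$ is the average log-likelihood of $N$ markets, $\theta$ is a short vector of structural parameters, and $Y$ is a long vector of values or choice probabilities. The constraint requires $Y$ to be an equilibrium at $\theta$. Nesting an equilibrium solver in the search, as Rust (1987) did for a single agent, is expensive in games and is complicated by multiplicity. A joint search over $(\theta,Y)$, as in Egesdal, Lai, and Su (2015), is a large nonconvex program.

Sequential estimators replace this problem with a series of small ones. The nested pseudo-likelihood sequence of Aguirregabiria and Mira (2002, 2007), which builds on Hotz and Miller (1993), is the leading example. In games it is generally inefficient, and it can move away from the equilibrium that generated the data (Pesendorfer and Schmidt-Dengler, 2010; Kasahara and Shimotsu, 2012). Optimally weighted minimum distance restores efficiency under suitable rank conditions (Pesendorfer and Schmidt-Dengler, 2008; Bugni and Bunting, 2021).

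Dearing and Blevins (2025) obtain efficiency and convergence together. Their main theorem shows that each $k$-EPL iterate is consistent and has the limit distribution of the MLE, and that the sequence converges locally to the MLE. From a $\sqrt N$-consistent start, the $k$th iterate is within $O_p(N^{-(k+1)/2})$ of the MLE. Fukasawa (2026) extends the analysis to a general class of algorithms and to GMM. He proves near-quadratic local convergence, proposes a sequential linearly constrained (SLC) algorithm, and globalizes it with a line search. Chen, Kasahara, and Shimotsu (2026) extend EPL to finite mixtures and truncated inner solvers.

All of these EPL-type updates invert $\nabla_YG$. Dearing and Blevins accordingly assume that the equilibrium is \emph{regular}, meaning that this matrix is nonsingular at the truth. Regularity is generic (Doraszelski and Escobar, 2010). It fails, however, wherever equilibria appear, disappear, or merge as the parameters vary, so irregular equilibria separate regions of uniqueness from regions of multiplicity.\footnote{Blevins and Jeong (2026) trace the likelihood along equilibrium branches through such a point in a continuous-time game.} A finite sample also cannot distinguish an irregular equilibrium from regular ones that are close enough to it. Can a sequential estimator reproduce the MLE at \emph{every} identified equilibrium, and do so uniformly?

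We show that it can. The $k$-step Polynomial Pseudo-Likelihood ($k$-PPL) estimator eliminates the well-conditioned equilibrium conditions with a truncated power series. It keeps the remaining conditions as inequalities that are slightly wider than the truncation error. For series of high enough degree, we prove three results.
\begin{enumerate}
\item Every iterate is $\sqrt N$-consistent and lies within $o_p(N^{-1/2})$ of the MLE. The Jacobian may have any rank, and the equilibrium set may have crossings, tangencies, or cusps of any order.
\item The iterates converge quadratically to the global MLE with probability $1-O(N^{-1/2}\ln N)$. The $k$th iterate is within $O_p(N^{-2^{k-1}})$ of it.
\item Both statements are uniform over compact sets of identified equilibria.
\end{enumerate}
In place of regularity we use real analyticity and the finite support of the data. Both are automatic in the standard logit and probit games, where regularity can therefore be dropped with nothing added. A different estimator is needed for this. In a symmetric duopoly, we prove that no fixed number of EPL steps from the frequency estimator gives the limit distribution of the MLE. From another natural $\sqrt N$-consistent start, iterated EPL misses the MLE with limiting probability at least one half.

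Several ingredients come from earlier work. The elimination is the Lyapunov--Schmidt reduction of bifurcation theory (Golubitsky and Schaeffer, 1985). Taylor models of constraints with remainder terms are used in optimization by Nabou and Necoara (2024), among others. The limit of the MLE at a singular point is the one familiar from Chernoff (1954), Geyer (1994), and Drton (2009). Quadratic convergence under a full-rank constraint is classical (Robinson, 1972), and Kasahara and Shimotsu (2008) obtain it for single-agent models. Fast methods for degenerate constraints also exist (Wright, 2003; Szczepanik, Prusi\'nska, and Tret'yakov, 2012). They impose second- or higher-order conditions and apply in a neighborhood of a given solution. That does not suffice here, because several local maxima can lie within $O_p(N^{-1/2})$ of each other, which is also the size of the error in the starting value.

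Our argument rests on a bound for the global curvature of the sample likelihood over the equilibrium set. Bolte, Daniilidis, and Lewis (2009) discuss quadratic growth for almost every linear objective, and Cox (2020) proves almost sure uniqueness of optimizers with continuously distributed data. We need a quantitative version that holds for discrete data concentrating on a singularity.

Section~\ref{sec:game} sets out the game. Section~\ref{sec:ppl} defines $k$-PPL and gives its statistical and computational properties. Section~\ref{sec:duopoly} compares it with $k$-EPL in the duopoly, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the Appendix.

\section{Dynamic Discrete Games and Irregular Equilibria}\label{sec:game}

We use the stationary game of Aguirregabiria and Mira (2007). There are finitely many players $j$, actions $a^j\in\mathcal A$, and public states $x\in\mathcal X$. Players move simultaneously and discount at $\beta\in[0,1)$. Under action profile $a$, player $j$ receives $\Pi^j(x,a;\theta)+\varepsilon^j(a^j)$, and the next state is drawn from $f(\cdot\mid x,a)$. The shock vectors $\varepsilon^j$ are private, independent of the current state, and i.i.d.\ across players and periods.

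Let $S(y)=\mathrm E\max_{b\in\mathcal A}\{y_b+\varepsilon(b)\}$, and let $\Lambda=\nabla S$ be the map from values to choice probabilities. Write $v^j(x)$ for player $j$'s vector of choice-specific values in state $x$, and define
\[
\Phi^j(x,a^j;\theta,v)=\sum_{a^{-j}}\prod_{l\ne j}\Lambda_{a^l}(v^l(x))
\Big[\Pi^j(x,a;\theta)+\beta\sum_{x'}f(x'\mid x,a)\,S(v^j(x'))\Big].
\]
The Markov perfect equilibria at $\theta$ correspond to the solutions of $G(\theta,v)\equiv v-\Phi(\theta,v)=0$ (Dearing and Blevins, 2025, Lemma 1). Our leading case is the usual empirical specification.

\begin{assumption}[Linear Logit or Probit Game]\label{as:game}
Payoffs are affine in $\theta$, and $\beta$ and $f$ are known. The shocks are i.i.d.\ type 1 extreme value or have a known nondegenerate normal distribution. States and actions in each market are observed for a fixed number of periods, and every state has positive probability in the first period. The parameter space for $(\theta,v)$ is a compact box.
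\end{assumption}

Irregular equilibria occur in the smallest games of this kind.

\begin{example}[Symmetric Duopoly]\label{ex:duo}
There are two firms and one state, and $\beta=0$. Staying out pays zero, entering pays $\theta-\frac92a^{-j}$, and shocks are logit. Let $v^j$ be the value of entering and write $\Lambda(y)=1/(1+e^{-y})$. Then
\[
G^j(\theta,v)=v^j-\theta+\tfrac92\Lambda(v^{-j}),\qquad j=1,2 .
\]
At $\theta^*=\frac32-\ln2$, it is an equilibrium for each firm to enter with probability $1/3$, so that $v^{*j}=-\ln 2$. Both rows of $\nabla_{(\theta,v)}G$ equal $(-1,1,1)$ there. A curve of asymmetric equilibria crosses the curve of symmetric equilibria at this point. The parameter is nonetheless identified, because entry probabilities determine $v$, and $v$ determines $\theta$.
\end{example}

\section{The $k$-PPL Estimator}\label{sec:ppl}

We develop the theory for a general constrained likelihood. Let $\gamma=(\theta,Y)\in\Gamma=\Theta\times\mathcal Y\subset\R^{d}\times\R^n$, let $G$ take values in $\R^n$, and let $\M=\{\gamma\in\Gamma:G(\gamma)=0\}$ be the equilibrium set. Given observations $w_1,\dots,w_N$ and true value $\gamma^*$, define
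\[
Q_N(\gamma)=\frac1N\sum_{i=1}^Nq(w_i,\gamma),\qquad Q^*(\gamma)=\mathrm E\,Q_N(\gamma),\qquad
\I=\operatorname{Var}\nabla_\gamma q(w_i,\gamma^*).
\]
We write $\mle$ for any global maximizer of $Q_N$ on $\M$.

\begin{assumption}[Analytic Model]\label{as:an}
$\Gamma$ is a compact box, and $w_i$ has finite support $\{0,1,\dots,W\}$. The functions $G$ and $q(w,\cdot)$ are real analytic on a neighborhood of $\Gamma$.
\end{assumption}

\begin{assumption}[Identified Equilibrium]\label{as:id}
(a) For some measure $\mu$, $e^{q(\cdot,\gamma)}$ is a probability density with respect to $\mu$ for every $\gamma\in\Gamma$. The $w_i$ are i.i.d.\ from the density at $\gamma^*\in\M\cap\operatorname{int}\Gamma$.
(b) $\gamma^*$ is the only maximizer of $Q^*$ on $\M$.
(c) $h'\I h>0$ for every $h\neq0$ with $\nabla_\gamma G(\gamma^*)h=0$.
\end{assumption}

In the game, $Y=v$ and $q(w,\gamma)=\sum_{t,j}\ln\Lambda_{a^j_t}(v^j(x_t))$. The measure $\mu$ collects the initial-state and transition probabilities.

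Part (c) does not require the Jacobian to have full rank. At a regular equilibrium it says that the information matrix for $\theta$ is invertible, which the efficiency result for $k$-EPL also needs. In the leading case it follows from part (b), as the next lemma shows.

The lemma also supplies a starting value, a variant of the least squares estimator of Sanches, Silva, and Srisuma (2016). Invert the first-period choice frequencies to obtain values $\tilde v$, normalized to zero for one action. Then minimize $\|G(\theta,\tilde v+y)\|^2$ over $\theta$ and over shifts $y=(y^j(x))$ that are common to all actions. This is a linear regression. Call the resulting pair $(\theta,\tilde v+y)$ the \emph{least squares start}.

Let $\hat p$ and $p^*$ be the vectors of sample frequencies and probabilities of $w=1,\dots,W$, and put
\[
\eta_N=\|\hat p-p^*\|=O_p(N^{-1/2}).
\]
Throughout, $\D$ is a compact set of data-generating processes $(\gamma^*,\mu)$ that satisfy Assumption~\ref{as:id}, with $\mu$ viewed as a strictly positive vector. It may be a single point, or it may contain an irregular equilibrium together with all nearby equilibria. Stochastic orders hold along every sequence in $\D$. The letters $c$ and $C$ denote positive constants that are common to all of $\D$ and may change between lines.

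\begin{lem}[Identification Suffices]\label{lem:game}
Under Assumptions~\ref{as:game} and \ref{as:id}(a)--(b), Assumptions~\ref{as:an} and \ref{as:id}(c) hold. The least squares start satisfies $\|\hat\gamma_0-\gamma^*\|\le C\eta_N$ whenever $\eta_N\le c$.
\end{lem}

We now describe one step from a current estimate $\bar\gamma$. Fix a threshold $\tau>0$. Let $J=\nabla_\gamma G(\bar\gamma)$, and let $r$ count how many of its $n$ singular values are below $\tau$. Split the singular value decomposition as
\[
J=U_1\Sigma_1V_1'+U_2\Sigma_2V_2',\qquad\text{and set}\qquad J^+=V_1\Sigma_1^{-1}U_1' .
\]
Here $[U_1\ U_2]$ and $[V_1\ V_2]$ are orthogonal, and the diagonal matrix $\Sigma_1$ holds the $n-r$ singular values that are at least $\tau$. Thus $U_2$ has $r$ columns and $V_2$ has $d+r$.

The search variable is $u\in\R^{d+r}$. Let $[t^i]$ denote the coefficient of $t^i$ in a Taylor series at $t=0$, and define
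\begin{equation}\label{eq:rec}
z_1(u)=\xi(u)=V_2u-J^+G(\bar\gamma),\qquad
z_i(u)=-J^+\,[t^i]\,G\Big(\bar\gamma+\sum_{l<i}z_l(u)t^l\Big)\quad(i\ge2).
\end{equation}
For a degree $m\ge1$, set
\[
\Upsilon_m(u)=\bar\gamma+\sum_{i=1}^mz_i(u),\qquad
B_m(u)=U_2'\sum_{i=0}^m[t^i]\,G\Big(\bar\gamma+\sum_{l=1}^mz_l(u)t^l\Big).
\]
Both are polynomials in $u$ of degree at most $m$. The first approximately solves the $n-r$ well-conditioned equations, and the second approximates the other $r$. For a radius $\delta\in(0,1)$, the search set is
\[
\mathcal U_m=\big\{u:\ \|\xi(u)\|\le\delta,\ \ \|B_m(u)\|\le\|\xi(u)\|^{\alpha}\big\},\qquad \alpha=\tfrac34(m+1).
\]
We do not impose $B_m(u)=0$, because an arbitrarily small truncation error can destroy a multiple root, and with it an entire branch of equilibria.

\begin{alg}[$k$-step Polynomial Pseudo-Likelihood, or $k$-PPL]\label{alg:ppl}
\leavevmode
\begin{itemize}
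\item Step 1: Choose $\tau$, $\delta$, degrees $m_1,m_2,\dots\ge1$, and a starting value $\hat\gamma_0$.
\item Step 2: At iteration $k\ge1$, construct $\Upsilon_{m_k}$ and $\mathcal U_{m_k}$ at $\bar\gamma=\hat\gamma_{k-1}$. Choose any
\[
\hat u_k\in\arg\max_{u\in\mathcal U_{m_k}}Q_N(\Upsilon_{m_k}(u)),
\]
and set $\hat\gamma_k=\Upsilon_{m_k}(\hat u_k)$. If this problem is not well defined, set $\hat\gamma_k=\hat\gamma_{k-1}$.
\item Step 3: Stop, or return to Step 2 with $k+1$ in place of $k$.
\end{itemize}
\end{alg}

The analysis of $k$-EPL relies on a zero Jacobian property of the updating map. Our update can jump between branches, so we use the following properties instead.

\begin{lem}\label{lem:chart}
Let Assumption~\ref{as:an} hold and fix $\tau>0$. There are $\delta_1\in(0,1)$ and $C$ such that, for all $\bar\gamma\in\Gamma$, $m\ge1$, and $\delta\le\delta_1$:
\begin{enumerate}
\item (No Nearby Equilibrium Is Lost) If $\gamma\in\M$ and $\|\gamma-\bar\gamma\|\le\delta/2$, then some $u\in\mathcal U_m$ satisfies $\|\xi(u)\|\le2\|\gamma-\bar\gamma\|$ and $\|\Upsilon_m(u)-\gamma\|\le\|\xi(u)\|^\alpha$.
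\item (Small Residuals) Every $u\in\mathcal U_m$ satisfies $\|G(\Upsilon_m(u))\|\le C\|\xi(u)\|^\alpha$.
\item (Step Length) Every $u\in\mathcal U_m$ satisfies $\frac12\|\xi(u)\|\le\|\Upsilon_m(u)-\bar\gamma\|\le2\|\xi(u)\|$.
\end{enumerate}
\end{lem}

The lemma holds for any $\tau$, so the rank of the Jacobian never has to be estimated consistently.

\subsection{Asymptotic Properties of $k$-PPL}

Two inequalities turn Lemma~\ref{lem:chart} into a statement about the MLE. The first is the \L ojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). Under Assumption~\ref{as:an}, there are always $\ell\ge1$ and $C$ such that
\begin{equation}\label{eq:loj}
\dist(\gamma,\M)\le C\|G(\gamma)\|^{1/\ell}
\end{equation}
on $\Gamma$. We let $\ell\ge1$ be any exponent for which \eqref{eq:loj} holds on a neighborhood of the true values in $\D$. One can take $\ell=1$ when $\nabla_\gamma G$ has full row rank there, and $\ell=2$ in Example~\ref{ex:duo}.

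The second inequality says that an equilibrium with nearly maximal likelihood is close to the MLE. Let $K_N$ be the smallest $K\ge1$ such that
\begin{equation}\label{eq:K}
\|\gamma-\mle\|^2\le K\,[Q_N(\mle)-Q_N(\gamma)]\qquad\text{for all }\gamma\in\M,
\end{equation}
and let $K_N=\infty$ if there is none. A finite $K_N$ implies that the MLE is unique. Near ties between different branches of $\M$ make $K_N$ large. The next lemma shows that such samples are rare, however singular $\M$ is.

\begin{lem}[Global Curvature of the Likelihood]\label{lem:curv}
Under Assumptions~\ref{as:an} and \ref{as:id}, for all $N$, $\lambda\ge C$, and $0<\rho\le c$,
\[
\Pr(K_N>\lambda,\ \eta_N\le\rho)\le C\Big(\frac{\rho\sqrt N}{\lambda}+\frac1{\sqrt N}\Big).
\]
Consequently $K_N=O_p(1)$. For $N\ge2$, the event $\mathcal F_N=\{K_N<\infty,\ K_N\eta_N\le1\}$ has probability at least $1-CN^{-1/2}\ln N$.
\end{lem}

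Let $T=\{h:\liminf_{t\downarrow0}\dist(\gamma^*+th,\M)/t=0\}$ be the tangent cone of $\M$ at $\gamma^*$. We can now state the main result.

\begin{thm}[Asymptotic Properties at Any Equilibrium]\label{thm:main}
Let Assumptions~\ref{as:an} and \ref{as:id} hold. Fix $\tau>0$ and $\sigma>1$, and suppose that $m_k+1\ge\frac43\sigma\ell$ for all $k$. There are positive constants $\delta_0$, $c_0$, and $C$, which do not depend on $N$, $k$, $\delta$, or the degrees, with the following property. Let $\delta\le\delta_0$ be fixed, or let it vary with $N$ so that $\sqrt N\delta\to\infty$, and define
\[
\mathcal E_N=\{\|\hat\gamma_0-\gamma^*\|\le\delta/4,\ \ \eta_N\le c_0\delta\}.
\]
\begin{enumerate}
\item (Consistency) On $\mathcal E_N$, every step is well defined and
\[
\|\hat\gamma_k-\gamma^*\|\le2^{-k}\|\hat\gamma_0-\gamma^*\|+C\eta_N\qquad\text{for all }k.
\]
\item (Equivalence to Maximum Likelihood) If $\hat\gamma_0-\gamma^*=O_p(N^{-1/2})$, then, uniformly over $\D$,
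\[
\sup_{k\ge1}\|\hat\gamma_k-\mle\|=O_p(N^{-(1+\sigma)/4})=o_p(N^{-1/2}).
\]
\item (Limit Distribution) With such a start and a fixed data-generating process, for every $k\ge1$,
\[
\sqrt N(\hat\gamma_k-\gamma^*)\overset d\to\arg\min_{h\in T}\|\zeta-\I^{1/2}h\|,\qquad\zeta\sim\mathrm N(0,I_{d+n}).
\]
The minimizer is almost surely unique.
\item (Large Sample Convergence) If $m_k\to\infty$ as $k\to\infty$, then on $\mathcal E_N$ the distance from $\hat\gamma_k$ to the set of global maximizers of $Q_N$ on $\M$ tends to zero.
\end{enumerate}
\end{thm}

For fixed $\delta$, the condition $\eta_N\le c_0\delta$ holds for all large $N$ almost surely. Result 1 therefore makes every iterate strongly consistent when the start is. Result 4 gives almost sure convergence in large samples from every point of a fixed ball around $\gamma^*$.

If $\nabla_\gamma G(\gamma^*)$ has full row rank, then $T$ is its null space. With $A$ a basis matrix for that space, the limit in Result 3 is $\mathrm N(0,A(A'\I A)^{-1}A')$, the efficient limit of Aitchison and Silvey (1958). At a regular equilibrium, the columns of $A$ can be taken as the derivatives of $\theta\mapsto(\theta,Y(\theta))$. Then $A'\I A$ is the information matrix for $\theta$, and we recover the limit in Theorem 1 of Dearing and Blevins (2025). When the rank is deficient, $T$ need not be a subspace. The MLE and $k$-PPL then share a limit that need not be normal.

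\subsection{Rate of Convergence to the Maximum Likelihood Estimate}

A fixed degree is enough for fast convergence, except on an event of vanishing probability. Write $e_k=\|\hat\gamma_k-\mle\|$.

\begin{thm}[Quadratic Convergence at Any Equilibrium]\label{thm:rate}
In Theorem~\ref{thm:main}, suppose that $\sigma>2$. Then $\delta_0$ can be chosen so that the following hold on $\mathcal E_N\cap\mathcal F_N$.
\begin{enumerate}
\item The MLE is unique and is a fixed point of the iteration.
\item For all $k\ge1$, $e_k\le e_{k-1}/2$ and
\[
e_k\le C\Big(\sqrt{K_N\eta_N}\;e_{k-1}^{\sigma/2}+e_{k-1}^\sigma\Big).
\]
\item If $\sigma\ge4$, then $e_k\le Ce_{k-1}^2$ for all $k\ge1$.
\end{enumerate}
In the last case, a $\sqrt N$-consistent start gives $e_k=O_p(N^{-2^{k-1}})$ for each $k$, uniformly over $\D$.
\end{thm}

The corresponding bound for $k$-EPL, at regular equilibria, is $e_k=O_p(N^{-1/2}e_{k-1}+e_{k-1}^2)$. Theorem~\ref{thm:rate} has no linear term. The constant in Result 3 and the ball of admissible starting values are also nonrandom, and they do not deteriorate as the equilibrium approaches a singularity.

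Analyticity and finite support are needed only to handle a deficient rank. The next proposition, which is in the spirit of Robinson (1972), covers regular equilibria of smooth models. It also shows that degree two suffices for them.

\begin{prop}[Full-Rank Case]\label{prop:smooth}
Let Assumption~\ref{as:id} hold, with $\Gamma$ compact and convex and $G$ of class $C^3$. Suppose that $Q_N\to Q^*$ almost surely in $C^2(\Gamma)$ and that $\nabla^2Q^*(\gamma^*)=-\I$. Suppose also that all $n$ singular values of $\nabla_\gamma G(\gamma^*)$ exceed $\tau$. Take $m_k=2$ and a sufficiently small fixed $\delta$. Then, almost surely for all large $N$, the following hold from every start within $\delta/4$ of $\gamma^*$. Each step has $r=0$ and maximizes a strictly concave function over a ball in $\R^d$. The MLE is unique, and $e_k\le\min\{e_{k-1}/2,\,Ce_{k-1}^2\}$ for all $k\ge1$.
\end{prop}

\subsection{Computational Details and Choice of Tuning Parameters}

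The researcher will seldom know $\ell$ or $\delta_0$. Because our constants do not depend on the degrees or on $\delta$, a single rule works asymptotically in every game.

\begin{cor}\label{cor:game}
Let Assumptions~\ref{as:game} and \ref{as:id}(a)--(b) hold. Use the least squares start, any fixed $\tau>0$, $\delta=N^{-1/4}$, and $m_k=k+\lceil\ln\ln N\rceil$. For every $\sigma>2$, Theorems~\ref{thm:main} and \ref{thm:rate} apply once $N$ is large. Moreover, $\Pr(\mathcal E_N)\ge1-Ce^{-c\sqrt N}$, so $\mathcal E_N$ occurs for all large $N$ almost surely.
\end{cor}

Like an EPL step, a PPL step has two stages. The first factors $J$ and computes the coefficient vectors of $z_1,\dots,z_m$, which serve as pseudo-regressors. There are fewer than $\binom{m+d+r+1}{m}$ of them. Beyond the columns of $V_2$, each is obtained by applying the same matrix $J^+$ to an expression in the derivatives of $G$ at $\bar\gamma$. The second stage is a search over $d+r$ variables. Neither stage solves the game.

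When $r>0$, the second stage can be nonconvex, since it must compare branches of equilibria, and the theorems require its global solution. It can be reduced to a polynomial program whose size depends on neither $n$ nor $N$.

\begin{prop}[Polynomial Second Stage]\label{prop:poly}
Theorems~\ref{thm:main} and \ref{thm:rate} remain true if the objective in Step 2 is replaced by the polynomial
\[
\sum_{i=0}^{2m+1}[t^i]\,Q_N\Big(\bar\gamma+\sum_{l=1}^mz_l(u)t^l\Big),\qquad m=m_k .
\]
\end{prop}

The two constraints can be written as $\|\xi\|^2\le\delta^2$ and $\|B_m\|^8\le\|\xi\|^{6(m+1)}$, which are polynomial inequalities. The program can therefore be solved globally with a number of arithmetic operations that depends only on $m$ and $d+r$ (Basu, Pollack, and Roy, 2006, Chapter 14). That number grows quickly in both, so the method is best suited to games with few parameters and few degenerate directions.

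\subsubsection{Relation to Other Methods}

When $m=1$ and $r=0$, the map $\Upsilon_1$ parameterizes the solutions of the linearized constraint. If $\nabla_YG(\bar\gamma)$ is invertible, the step is then the SLC step of Fukasawa (2026), apart from the bound $\delta$ on its length. As he notes, SLC coincides with EPL when $G$ is linear in $\theta$. Theorem~\ref{thm:main}, with $\ell=1$ and $\sigma=3/2$, shows that these linear steps remain efficient at irregular equilibria where $\nabla_\gamma G$ has full row rank. The next section shows that linear steps can fail when it does not.

\section{Application to a Duopoly Entry Game}\label{sec:duopoly}

We return to Example~\ref{ex:duo}, where the estimators can be compared analytically. From $\bar\gamma=(\bar\theta,\bar v)$, an EPL step maximizes the likelihood over $\theta$ along
\[
v=\bar v-\nabla_vG(\bar\gamma)^{-1}G(\theta,\bar v).
\]
Let $\hat P^j$ be the entry frequency of firm $j$ in $N$ markets, each observed once. Let $X_1$ and $X_2$ be independent $\mathrm N(0,9)$ variables.

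\begin{prop}\label{prop:duo}
In Example~\ref{ex:duo}:
\begin{enumerate}
\item Inequality \eqref{eq:loj} holds near $\gamma^*$ with $\ell=2$, and
\[
\sqrt N(\hat\theta_{\mathrm{MLE}}-\theta^*)\overset d\to X_1\,\mathbf 1\{|X_1|>|X_2|\}.
\]
This limit equals zero with probability $1/2$.
\item Start EPL at $\hat v_0^j=\Lambda^{-1}(\hat P^j)$. For every fixed $k\ge1$, $\sqrt N(\hat\theta_{k,\mathrm{EPL}}-\theta^*)$ converges in distribution to a variable that is almost surely nonzero.
\item Start EPL at any point with $\hat v_0^1=\hat v_0^2$, such as the one given by the pooled entry frequency. Then the probability that the sequence converges to the MLE is at most $1/2+o(1)$.
\item The probabilistic statements above also hold when the sample of size $N$ is drawn from the regular symmetric equilibrium with $v^j=-\ln2+1/N$.
\end{enumerate}
\end{prop}

Thus both the efficiency and the convergence conclusions for $k$-EPL can fail without regularity, and neither is uniform over regular equilibria. The same is true of SLC, since $G$ is linear in $\theta$. A line search does not overturn Result 3, because it preserves symmetry.

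By Theorems~\ref{thm:main} and \ref{thm:rate}, $k$-PPL succeeds from either start, paired with any $\sqrt N$-consistent $\hat\theta_0$. Degree 2 gives the limit distribution of the MLE in one step. Degree 5 gives superlinear convergence, and degree 10 gives quadratic convergence. We do not claim that the last two degrees are the smallest possible.

\section{Conclusion}\label{sec:conclusion}

Equilibrium regularity is not needed for a sequential estimator to reproduce maximum likelihood. In logit and probit games with linear payoffs, point identification is enough. Each $k$-PPL iterate is asymptotically equivalent to the MLE, the sequence converges to the global MLE at a quadratic rate with probability approaching one, and both properties are uniform across equilibria.

The analysis has limits. Our constants are not explicit, and we have not studied numerical performance in large games. Where the tangent cone is not a subspace, we establish equivalence to the MLE but make no optimality claim for the MLE itself. Normal approximations are unreliable near such points, and inference that is uniformly valid there is a natural next step.

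\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aguirregabiria, V. and P. Mira (2002). Swapping the nested fixed point algorithm. \emph{Econometrica} 70, 1519--1543.
\item Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. \emph{Econometrica} 75, 1--53.
\item Aitchison, J. and S. D. Silvey (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics} 29, 813--828.
\item Basu, S., R. Pollack, and M.-F. Roy (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer.
\item Bierstone, E. and P. D. Milman (1988). Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES} 67, 5--42.
\item Blevins, J. R. and Y. Jeong (2026). Multiplicity and uniqueness of equilibria in continuous-time dynamic discrete games. arXiv:2610.33660.
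\item Bolte, J., A. Daniilidis, and A. S. Lewis (2009). Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117.
\item Bugni, F. A. and J. Bunting (2021). On the iterated estimation of dynamic discrete choice games. \emph{Review of Economic Studies} 88, 1031--1073.
\item Chen, E., H. Kasahara, and K. Shimotsu (2026). Sequential estimation of dynamic discrete choice models with unobserved heterogeneity. arXiv:2604.26205.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\item Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{Annals of Statistics} 48, 584--606.
\item Dearing, A. and J. R. Blevins (2025). Efficient and convergent sequential pseudo-likelihood estimation of dynamic discrete games. \emph{Review of Economic Studies} 92. arXiv:1912.10488.
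\item Doraszelski, U. and J. F. Escobar (2010). A theory of regular Markov perfect equilibria in dynamic stochastic games. \emph{Theoretical Economics} 5, 369--402.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37, 979--1012.
\item Egesdal, M., Z. Lai, and C.-L. Su (2015). Estimating dynamic discrete-choice games of incomplete information. \emph{Quantitative Economics} 6, 567--597.
\item Fukasawa, T. (2026). Sequential algorithm for structural estimations with equilibrium constraints. arXiv:2606.04356.
\item Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Annals of Statistics} 22, 1993--2010.
\item Golubitsky, M. and D. G. Schaeffer (1985). \emph{Singularities and Groups in Bifurcation Theory}, Vol.~I. Springer.
\item Hotz, V. J. and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.
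\item Kasahara, H. and K. Shimotsu (2008). Pseudo-likelihood estimation and bootstrap inference for structural discrete Markov decision models. \emph{Journal of Econometrics} 146, 92--106.
\item Kasahara, H. and K. Shimotsu (2012). Sequential estimation of structural models with a fixed point constraint. \emph{Econometrica} 80, 2303--2319.
\item Nabou, Y. and I. Necoara (2024). Moving higher-order Taylor approximations method for smooth constrained minimization problems. arXiv:2402.15022.
\item Pesendorfer, M. and P. Schmidt-Dengler (2008). Asymptotic least squares estimators for dynamic games. \emph{Review of Economic Studies} 75, 901--928.
\item Pesendorfer, M. and P. Schmidt-Dengler (2010). Sequential estimation of dynamic discrete games: A comment. \emph{Econometrica} 78, 833--842.
\item Robinson, S. M. (1972). A quadratically-convergent algorithm for general nonlinear programming problems. \emph{Mathematical Programming} 3, 145--156.
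\item Rust, J. (1987). Optimal replacement of GMC bus engines. \emph{Econometrica} 55, 999--1033.
\item Sanches, F., D. Silva, and S. Srisuma (2016). Ordinary least squares estimation of a dynamic game model. \emph{International Economic Review} 57, 623--634.
\item Szczepanik, E., A. Prusi\'nska, and A. Tret'yakov (2012). The $p$-factor method for nonlinear optimization. \emph{Schedae Informaticae} 21, 141--157.
\item van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.
\item Wright, S. J. (2003). Constraint identification and algorithm stabilization for degenerate nonlinear programs. \emph{Mathematical Programming} 95, 137--160.
\end{list}}

\appendix
\section{Proofs}

Besides \eqref{eq:loj}, we use two facts from real analytic geometry. Call a set or function \emph{definable} if it is described by a first-order formula over the reals, built from polynomials and from analytic functions restricted to compact boxes. These sets form an o-minimal structure, which has the following consequences (van den Dries and Miller, 1996, Sections 2 and 4).
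\begin{itemize}
\item[(F1)] If $E\subset\R^k\times\R$ is definable, there is an $n_0$ such that every section $\{y:(x,y)\in E\}$ is a union of at most $n_0$ intervals, counting points as intervals.
\item[(F2)] A bounded definable function on $(0,1)$ has a limit at $0$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:game}}

For logit shocks, $S$ is the log-sum-exp function plus a constant. For normal shocks, it is the convolution of a Lipschitz function with a Gaussian density. In both cases $S$ is analytic and $\Lambda>0$, so Assumption~\ref{as:an} holds. The symmetric matrix $\nabla\Lambda$ has negative off-diagonal entries and zero row sums. Its null space therefore consists of the constant vectors.

Adding a common constant to the entries of $v^j(x)$ leaves $\Lambda$ unchanged and adds that constant to $S$. Hence, for fixed $v$, $G(\theta,v+y)$ is affine in $(\theta,y)$, and the likelihood at $(\theta,v+y)$ does not depend on $(\theta,y)$. At $v=v^*$, the linear part of this affine map is injective. Otherwise $\M$ would contain a segment through $\gamma^*$ on which $Q^*$ is constant, contrary to Assumption~\ref{as:id}(b).

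Now suppose that $\nabla_\gamma G(\gamma^*)h=0$ and $h'\I h=0$. The score has mean zero, so the derivative of $q(w,\cdot)$ at $\gamma^*$ in direction $h$ vanishes for all $w$. Take its expectation conditional on the first state $x$ and on player $j$'s first action $a^j$. All other terms of the score have conditional mean zero. Thus the derivative of $\Lambda_{a^j}(v^j(x))$ in direction $h$ vanishes for every $(j,x,a^j)$. The $v$-component of $h$ is then a common shift, and injectivity gives $h=0$. This proves Assumption~\ref{as:id}(c).

Finally, the normalized Hotz--Miller inverse $\tilde v$ is a smooth function of $\hat p$ near $p^*$. At $\hat p=p^*$, the regression has a design matrix of full column rank and fits exactly at $\gamma^*$. So $\hat\gamma_0$ is a smooth function of $\hat p$ near $p^*$ and equals $\gamma^*$ at $p^*$. The bound follows, and it is uniform because $\D$ is compact.\qed

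\subsection{Proof of Lemma~\ref{lem:chart}}

The function $G$ extends holomorphically, with bounded values and bounded first and second derivatives, to a complex neighborhood of $\Gamma$. Write
\[
G(\bar\gamma+z)=G(\bar\gamma)+Jz+R(z).
\]
We have $\|J^+\|\le1/\tau$ and $\|\nabla R(z)\|\le C\|z\|$. So there is a $\rho\in(0,1]$, independent of $\bar\gamma$, such that the extension is defined and $\|J^+\nabla R(z)\|\le\frac12$ for complex $\|z\|\le2\rho$.

For complex $\|\xi\|\le\rho$, the map $z\mapsto\xi-J^+R(z)$ is a contraction of that ball into itself. Let $Z(\xi)$ be its unique fixed point:
\begin{equation}\label{eq:Z}
Z(\xi)=\xi-J^+R(Z(\xi)).
\end{equation}
As a uniform limit of holomorphic iterates, $Z$ is holomorphic for $\|\xi\|<\rho$. It is real for real $\xi$, and $\|Z(\xi)\|\le2\|\xi\|$. Put $B(\xi)=U_2'G(\bar\gamma+Z(\xi))$.

\emph{Exact reduction.} Let $\xi=\xi(u)$. Multiply \eqref{eq:Z} by $U_1'J=\Sigma_1V_1'$, and use $U_1'JV_2=0$ and $U_1'JJ^+=U_1'$. This gives $U_1'G(\bar\gamma+Z(\xi))=0$, so
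\begin{equation}\label{eq:GB}
\|G(\bar\gamma+Z(\xi(u)))\|=\|B(\xi(u))\|.
\end{equation}
Conversely, suppose that $G(\bar\gamma+z)=0$ and $\|z\|\le\rho/2$, and let $u=V_2'z$. Since $R(z)=-G(\bar\gamma)-Jz$ and $I-J^+J=V_2V_2'$, we have $z+J^+R(z)=\xi(u)$. Therefore
\begin{equation}\label{eq:conv}
\|\xi(u)\|\le\tfrac32\|z\|,\qquad Z(\xi(u))=z,\qquad B(\xi(u))=0 .
\end{equation}

\emph{Truncation.} The function $R$ has no constant or linear term. Replacing $\xi$ by $t\xi(u)$ in \eqref{eq:Z} and matching coefficients therefore gives the recursion \eqref{eq:rec}, so that $z_i(u)=[t^i]Z(t\xi(u))$. Hence $\Upsilon_m(u)-\bar\gamma$ and $B_m(u)$ are the degree-$m$ partial sums, at $t=1$, of the series of $Z(t\xi)$ and $B(t\xi)$.

Let $C_1\ge1$ bound $\|Z\|$ and $\|B\|$ uniformly in $\bar\gamma$. By Cauchy's estimate, the $i$th coefficient of either series has norm at most $C_1(\|\xi\|/\rho)^i$. Put $C_2=2C_1/\rho$ and $\delta_1=C_2^{-4}$, so that $\delta_1\le\min\{\rho/2,1/16\}$. For $\|\xi\|\le\delta_1$ and every $m\ge1$,
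\begin{equation}\label{eq:tail}
\sum_{i>m}C_1(\|\xi\|/\rho)^i\le(C_2\|\xi\|)^{m+1}\le\|\xi\|^{3(m+1)/4}.
\end{equation}
Thus $\|\Upsilon_m(u)-\bar\gamma-Z(\xi)\|\le\|\xi\|^\alpha$ and $\|B_m(u)-B(\xi)\|\le\|\xi\|^\alpha$.

These two bounds and \eqref{eq:conv} give Result 1. The case $m=1$ of \eqref{eq:tail} gives $\sum_{i\ge2}\|z_i\|\le\|\xi\|^{3/2}\le\|\xi\|/4$, which proves Result 3. Finally, if $u\in\mathcal U_m$, then $\|B(\xi)\|\le2\|\xi\|^\alpha$. Result 2 follows from \eqref{eq:GB} and the Lipschitz continuity of $G$.\qed

\subsection{Proof of Lemma~\ref{lem:curv}}

\subsubsection{Preliminary Bounds}

Let $L(\gamma)=(q(w,\gamma)-q(0,\gamma))_{w=1}^W$ and $\Delta_N(\gamma)=Q_N(\mle)-Q_N(\gamma)$. Then
\begin{equation}\label{eq:lin}
Q_N(\gamma)=q(0,\gamma)+\hat p'L(\gamma)=Q^*(\gamma)+(\hat p-p^*)'L(\gamma).
\end{equation}
The probabilities $\mu(w)e^{q(w,\gamma)}$ are bounded away from zero on $\D\times\Gamma$, so log-odds are Lipschitz functions of them. The difference $Q^*(\gamma^*)-Q^*(\gamma)$ is a Kullback--Leibler divergence. Pinsker's inequality therefore yields a $c_1>0$ with
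\begin{equation}\label{eq:KL}
Q^*(\gamma^*)-Q^*(\gamma)\ge c_1\|L(\gamma)-L(\gamma^*)\|^2\qquad(\gamma\in\Gamma).
\end{equation}
In particular $\nabla Q^*(\gamma^*)=0$, and \eqref{eq:lin} gives
\begin{equation}\label{eq:grad}
\|\nabla Q_N(\gamma)\|\le C(\eta_N+\|\gamma-\gamma^*\|)\qquad(\gamma\in\Gamma).
\end{equation}

Next we show that
\begin{equation}\label{eq:bilip}
\|\gamma-\tilde\gamma\|\le C\|L(\gamma)-L(\tilde\gamma)\|\qquad\text{for }\gamma,\tilde\gamma\in\M\text{ with }\|\tilde\gamma-\gamma^*\|\le c .
\end{equation}
If this fails, there are processes $(\gamma_i^*,\mu_i)\in\D$ and points $\gamma_i\ne\tilde\gamma_i$ in $\M$ such that $\tilde\gamma_i-\gamma_i^*\to0$ and $\|L(\gamma_i)-L(\tilde\gamma_i)\|/\|\gamma_i-\tilde\gamma_i\|\to0$. Pass to a subsequence along which the processes converge to some $(\gamma^*,\mu)\in\D$, $\gamma_i\to\gamma$, and $(\gamma_i-\tilde\gamma_i)/\|\gamma_i-\tilde\gamma_i\|\to h$.

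Then $L(\gamma)=L(\gamma^*)$, so the two points generate the same distribution, and $\gamma=\gamma^*$ by Assumption~\ref{as:id}(b). Taking limits of difference quotients gives $\nabla L(\gamma^*)h=0$ and $\nabla_\gamma G(\gamma^*)h=0$. The score in direction $h$ is thus constant in $w$. It has mean zero, so $h'\I h=0$. This contradicts Assumption~\ref{as:id}(c) and proves \eqref{eq:bilip}.

For $\gamma\in\M$, let $y=\|L(\gamma)-L(\gamma^*)\|$. By \eqref{eq:lin} and \eqref{eq:KL},
\[
\Delta_N(\gamma)\ge Q_N(\gamma^*)-Q_N(\gamma)\ge c_1y^2-\eta_Ny .
\]
Combining this with \eqref{eq:bilip} at $\tilde\gamma=\gamma^*$, we obtain
\begin{equation}\label{eq:coarse}
\|\gamma-\gamma^*\|^2\le C(\eta_N^2+\Delta_N(\gamma))\quad(\gamma\in\M),\qquad\text{and so}\qquad\|\mle-\gamma^*\|\le C\eta_N .
\end{equation}

\subsubsection{Reduction to Second Differences}

For $p\in\R^W$, define the convex function $F(p)=\max_{\gamma\in\M}\{q(0,\gamma)+p'L(\gamma)\}$. If $\gamma_p$ attains the maximum, then $L(\gamma_p)$ is a subgradient of $F$ at $p$. Comparing $\gamma_p$ with $\gamma^*$ and using \eqref{eq:KL} gives
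\begin{equation}\label{eq:sub}
\|L(\gamma_p)-L(\gamma^*)\|\le\|p-p^*\|/c_1 .
\end{equation}
With $\iota_w$ the $w$th unit vector, define
\[
\kappa_w(p)=\sup_{t>0}\frac{F(p+t\iota_w)+F(p-t\iota_w)-2F(p)}{t^2},\qquad
\kappa=\max\{1,\kappa_1(\hat p),\dots,\kappa_W(\hat p)\}.
\]

Suppose that $\kappa<\infty$. The function $H(h)=F(\hat p+h)-F(\hat p)-h'L(\mle)$ is convex and nonnegative. Hence $H(t\iota_w)\le H(t\iota_w)+H(-t\iota_w)\le\kappa t^2$ for all real $t$, and
\[
H(h)\le\frac1W\sum_{w}H(Wh_w\iota_w)\le W\kappa\|h\|^2 .
\]
For $\gamma\in\M$ we have $Q_N(\gamma)+h'L(\gamma)\le F(\hat p+h)$. It follows that
\[
\Delta_N(\gamma)\ge h'\big(L(\gamma)-L(\mle)\big)-W\kappa\|h\|^2 .
\]
Maximizing over $h$ gives $\Delta_N(\gamma)\ge\|L(\gamma)-L(\mle)\|^2/(4W\kappa)$. By \eqref{eq:bilip} and \eqref{eq:coarse}, we conclude that $K_N\le C\kappa$ whenever $\eta_N\le c$. It is therefore enough to prove the probability bound with each $\kappa_w(\hat p)$ in place of $K_N$. We take $w=1$.

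\subsubsection{Counting the Unfavorable Samples}

The first step is the covering argument behind the Hardy--Littlewood maximal inequality. Condition on $\hat p_{-1}=(\hat p_2,\dots,\hat p_W)$, where $\|\hat p_{-1}-p^*_{-1}\|\le\rho$. Let $g(y)=F(p_1^*+y,\hat p_{-1})$, and let the nonnegative measure $\nu$ be the second derivative of this convex function. Applying \eqref{eq:sub} at $y=\pm b$ gives
\begin{equation}\label{eq:mass}
\nu((-b,b))\le2(b+\rho)/c_1\qquad(b>0).
\end{equation}
In addition,
\[
g(y+t)+g(y-t)-2g(y)=\int(t-|x-y|)_+\,\nu(dx)\le t\,\nu((y-t,y+t)).
\]

Take $\lambda\ge6/c_1$ and let $E=\{y\in[-\rho,\rho]:\kappa_1(p_1^*+y,\hat p_{-1})>\lambda\}$. Each $y\in E$ has a $t_y>0$ with $\nu((y-t_y,y+t_y))>\lambda t_y$. By \eqref{eq:mass}, the left side is at most $2(t_y+2\rho)/c_1$, which forces $t_y<\rho$. All these intervals therefore lie in $(-2\rho,2\rho)$, a set of $\nu$-measure at most $6\rho/c_1$. By Vitali's covering lemma, there is a disjoint subfamily whose fivefold dilations cover $E$. The Lebesgue measure of $E$ is thus at most $60\rho/(c_1\lambda)$.

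Small measure alone does not suffice, because $\hat p_1$ lies on a lattice. However, the set $\{(p,\lambda):\kappa_1(p)>\lambda\}$ is definable and does not depend on the data-generating process. By (F1), $E$ is a union of at most $n_0$ intervals, where $n_0$ depends only on the model. So at most $60N\rho/(c_1\lambda)+n_0$ points $y\in E$ make $N(p_1^*+y)$ an integer.

Conditional on $\hat p_{-1}$, the count $N\hat p_1$ is binomial with $N(1-\sum_{w\ge2}\hat p_w)$ trials. For small $\rho$ this is at least $cN$, and the success probability is bounded away from $0$ and $1$. Each value of the count therefore has conditional probability at most $C/\sqrt N$. Multiplying by the number of points and averaging over $\hat p_{-1}$ proves the bound in the lemma.

Since $\mathrm E\eta_N^2\le1/N$, the choice $\rho=b/\sqrt N$ gives $\Pr(K_N>\lambda)\le b^{-2}+C(b/\lambda+N^{-1/2})$ for large $N$. Hence $K_N=O_p(1)$. Hoeffding's inequality gives
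\begin{equation}\label{eq:hoeff}
\Pr(\eta_N>\rho)\le2We^{-2N\rho^2/W}.
\end{equation}
Taking $\rho=(W\ln N/N)^{1/2}$ and $\lambda=1/\rho$ proves the bound for $\mathcal F_N$ when $N$ is large. Increasing $C$ covers the remaining $N\ge2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Analysis of One Step}

Write $\eta=\eta_N$ and fix any MLE. Take $\delta_0\le\delta_1$ so small that, for every process in $\D$, the ball of radius $3\delta_0$ around $\gamma^*$ lies in $\Gamma$ and in the region where \eqref{eq:loj} holds. By \eqref{eq:coarse}, we can take $c_0$ so small that $\eta\le c_0\delta$ implies $\|\mle-\gamma^*\|\le\delta/4$. Later reductions of $\delta_0$ and $c_0$ do not affect the constants below.

Suppose that $\|\bar\gamma-\gamma^*\|\le\delta/4$ and $\eta\le c_0\delta$. Then $e=\|\bar\gamma-\mle\|\le\delta/2$. Let $u^\circ\in\mathcal U_m$ be the point that Lemma~\ref{lem:chart}(1) associates with $\mle$, and put $\gamma^\circ=\Upsilon_m(u^\circ)$. The set $\mathcal U_m$ is nonempty and compact, and Lemma~\ref{lem:chart}(3) shows that its image lies within $3\delta$ of $\gamma^*$. The step is therefore well defined.

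Let $u^+$ be any maximizer, and define
\[
\gamma^+=\Upsilon_m(u^+),\quad e^+=\|\gamma^+-\mle\|,\quad
s=\max\{\|\xi(u^\circ)\|,\|\xi(u^+)\|\},\quad D=s^{\alpha/\ell}.
\]
Lemma~\ref{lem:chart} and the condition on the degree imply
\begin{equation}\label{eq:s}
s\le\min\{\delta,\,2(e+e^+)\},\qquad s^\alpha\le D\le s^\sigma,\qquad\|\gamma^\circ-\mle\|\le D .
\end{equation}
By Lemma~\ref{lem:chart}(2) and \eqref{eq:loj}, there is a $\tilde\gamma\in\M$ with $\|\gamma^+-\tilde\gamma\|\le CD$. Let $x=\|\tilde\gamma-\gamma^*\|$, and decompose
\begin{equation}\label{eq:dec}
\Delta_N(\tilde\gamma)=[Q_N(\mle)-Q_N(\gamma^\circ)]+[Q_N(\gamma^\circ)-Q_N(\gamma^+)]+[Q_N(\gamma^+)-Q_N(\tilde\gamma)].
\end{equation}
The middle term is nonpositive. By \eqref{eq:grad} and \eqref{eq:coarse}, the first term is at most $C(\eta+D)D$ and the last is at most $C(\eta+x+D)D$.

Substituting into \eqref{eq:coarse} gives $x^2\le C(\eta^2+(\eta+x+D)D)$, so $x\le C(\eta+D)$. Therefore
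\begin{equation}\label{eq:step1}
\Delta_N(\tilde\gamma)\le C(\eta+D)D,\qquad e^+\le C(\eta+D).
\end{equation}
If $K_N<\infty$, we can sharpen the second bound to
\begin{equation}\label{eq:step2}
e^+\le C\big(\sqrt{K_N\eta D}+D\big).
\end{equation}
When $D>\eta$, this follows from \eqref{eq:step1} directly. When $D\le\eta$, \eqref{eq:K} and \eqref{eq:step1} give $\|\tilde\gamma-\mle\|^2\le CK_N\eta D$, and we add $\|\gamma^+-\tilde\gamma\|\le CD$.

\subsubsection{Result 1 (Consistency)}

By \eqref{eq:s}, $D\le2\delta^{\sigma-1}(e+e^+)$. For small $\delta_0$, \eqref{eq:step1} then gives $e^+\le C\eta+(e+e^+)/3$, and hence $e^+\le e/2+C\eta$. With \eqref{eq:coarse}, this yields
\[
\|\gamma^+-\gamma^*\|\le\tfrac12\|\bar\gamma-\gamma^*\|+C_3\eta
\]
for a constant $C_3$. If $c_0\le1/(8C_3)$, the right side is at most $\delta/4$. The one-step analysis therefore applies at every iteration, and summing the recursion proves the result.

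\subsubsection{Result 2 (Equivalence to Maximum Likelihood)}

The event $\mathcal E_N\cap\{K_N<\infty\}$ has probability tending to one. Let $s_k$ and $D_k$ be the values of $s$ and $D$ at step $k$. On this event, Result 1, \eqref{eq:coarse}, and \eqref{eq:s} give $\sup_ks_k\le C(\|\hat\gamma_0-\gamma^*\|+\eta)$. Hence $\sup_kD_k=O_p(N^{-\sigma/2})$. Now \eqref{eq:step2} and Lemma~\ref{lem:curv} give
\[
\sup_{k\ge1}e_k=O_p\big(N^{-(1+\sigma)/4}+N^{-\sigma/2}\big)=O_p\big(N^{-(1+\sigma)/4}\big).
\]

\subsubsection{Result 3 (Limit Distribution)}

By Result 2, it suffices to treat the MLE. We follow the standard argument of Chernoff (1954) and Geyer (1994).

The cone $T$ is closed and lies in the null space of $\nabla_\gamma G(\gamma^*)$, on which $\I^{1/2}$ is injective. Thus $\I^{1/2}T$ is closed. Lebesgue-almost every point has a unique nearest point in a closed set, so the minimizer is almost surely unique.

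By (F2), the lower limit in the definition of $T$ is a limit. Every $h\in T$ is therefore the limit of a sequence $h_N\in\sqrt N(\M-\gamma^*)$. Conversely, every cluster point of such a sequence lies in $T$.

The set of MLEs depends only on $\hat p$. By Skorokhod's representation, we may assume that $\sqrt N(\hat p-p^*)$ converges almost surely. Then $\sqrt N\nabla Q_N(\gamma^*)$ converges to a $\mathrm N(0,\I)$ vector, which we write as $\I^{1/2}\zeta$. Assumption~\ref{as:id}(a) implies that $\nabla^2Q^*(\gamma^*)=-\I$. Hence, uniformly for bounded $h$,
\[
N\big[Q_N(\gamma^*+h/\sqrt N)-Q_N(\gamma^*)\big]\to\tfrac12\|\zeta\|^2-\tfrac12\|\zeta-\I^{1/2}h\|^2 .
\]
The sequence $\sqrt N(\mle-\gamma^*)$ is bounded by \eqref{eq:coarse}. By the preceding paragraph, each of its cluster points lies in $T$ and maximizes the right side over $T$. Uniqueness of the maximizer gives convergence.

\subsubsection{Result 4 (Large Sample Convergence)}

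Since $\delta<1$, we have $D_k\le\delta^{3(m_k+1)/(4\ell)}\to0$. The points $\tilde\gamma_k\in\M$ constructed above satisfy $\hat\gamma_k-\tilde\gamma_k\to0$, and \eqref{eq:step1} gives $\Delta_N(\tilde\gamma_k)\to0$. Because $\M$ is compact, every cluster point of the bounded sequence $\hat\gamma_k$ is a global maximizer.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

On $\mathcal F_N$, the MLE is unique and $K_N\eta\le1$. Since $D\le1$, \eqref{eq:s} and \eqref{eq:step2} give
\[
e^+\le Cs^{\sigma/2}\le2C\delta^{\sigma/2-1}(e+e^+).
\]
As $\sigma>2$, the right side is at most $(e+e^+)/3$ for small $\delta_0$. Thus $e^+\le e/2$, and the case $e=0$ shows that the MLE is a fixed point.

It follows that $s\le3e$ and $D\le(3e)^\sigma$. Substituting into \eqref{eq:step2} proves Result 2. Result 3 follows because $K_N\eta\le1$ and $e\le1$. Iterating it gives $Ce_k\le(Ce_0)^{2^k}$, and $e_0=O_p(N^{-1/2})$ yields the final claim.\qed

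\subsection{Proof of Proposition~\ref{prop:smooth}}

Uniform convergence and Assumption~\ref{as:id}(b) imply that, almost surely for large $N$, every MLE lies within $\delta/8$ of $\gamma^*$. Fix one, and suppose that $e=\|\bar\gamma-\mle\|\le3\delta/8$, as holds at the start.

For small $\delta$ we have $r=0$. Then $JV_2=0$, and $\mathcal U_2=\{u:\|u\|^2+\|J^+G(\bar\gamma)\|^2\le\delta^2\}$ is a ball. The construction \eqref{eq:Z}--\eqref{eq:conv} works over the reals without analyticity. By the inverse function theorem, $Z$ is $C^3$, with derivatives bounded uniformly in $\bar\gamma$. Moreover, $\Upsilon_2-\bar\gamma$ is its second-order Taylor polynomial evaluated at $\xi(u)$.

Let $\phi_2(u)=Q_N(\Upsilon_2(u))$. On $\mathcal U_2$ we have $\nabla\Upsilon_2=V_2+O(\delta)$ and $\nabla^2\Upsilon_2=O(1)$. Assumption~\ref{as:id}(a) gives $\nabla Q^*(\gamma^*)=0$. The chain rule then shows that $\nabla^2\phi_2$ is arbitrarily close to $-V_2'\I V_2$, uniformly on $\mathcal U_2$, for small $\delta$ and large $N$. Now $V_2'\I V_2=V_2'(\I+J'J)V_2$, and $\I+J'J$ is uniformly positive definite near $\gamma^*$ by Assumption~\ref{as:id}(c). Hence $\nabla^2\phi_2\preceq-cI$.

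Let $\phi(u)=Q_N(\bar\gamma+Z(\xi(u)))$ and $u^\circ=V_2'(\mle-\bar\gamma)$. By \eqref{eq:GB}, the argument of $Q_N$ lies in $\M$ for all $u\in\mathcal U_2$. By \eqref{eq:conv}, it equals $\mle$ at $u^\circ$, and $\|\xi(u^\circ)\|\le\frac32e<\delta$. Thus $u^\circ$ is an interior maximizer of $\phi$, and $\nabla\phi(u^\circ)=0$.

Taylor's theorem for $Z$ and $\nabla Z$ now gives $\|\Upsilon_2(u^\circ)-\mle\|\le Ce^3$ and $\|\nabla\phi_2(u^\circ)\|\le Ce^2$. For the maximizer $u^+$ of $\phi_2$,
\[
0\le\phi_2(u^+)-\phi_2(u^\circ)\le Ce^2\|u^+-u^\circ\|-\tfrac c2\|u^+-u^\circ\|^2 .
\]
So $\|u^+-u^\circ\|\le Ce^2$ and $e^+\le Ce^2$, which is at most $e/2$ for small $\delta$. By induction, the bounds hold at every step. The same sequence converges to whichever MLE was fixed, so the MLE is unique.\qed

\subsection{Proof of Corollary~\ref{cor:game}}

Lemma~\ref{lem:game} verifies Assumptions~\ref{as:an} and \ref{as:id}(c). The conditions on the degrees and on $\delta$ hold for large $N$. By the bound on the least squares start, $\mathcal E_N$ contains $\{\eta_N\le cN^{-1/4}\}$. Apply \eqref{eq:hoeff} and the Borel--Cantelli lemma.\qed

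\subsection{Proof of Proposition~\ref{prop:poly}}

Choose $\rho'\in(0,\delta_1]$ so that each $q(w,\cdot)$ is holomorphic and bounded within complex distance $2\rho'$ of $\Gamma$. For $|t|\le\rho'/\|\xi(u)\|$, applying \eqref{eq:tail} to $t\xi(u)$ gives $\|\sum_{l\le m}z_l(u)t^l\|\le2\rho'$. The function of $t$ being expanded is therefore bounded on that disk, uniformly in $m$, $\bar\gamma$, and the sample.

By Cauchy's estimate, as in \eqref{eq:tail}, the two objectives differ by at most $(C\|\xi\|)^{2m+2}\le\|\xi\|^{2\alpha}$ once $\delta_0$ is small. The middle term of \eqref{eq:dec} is then at most $2s^{2\alpha}\le2D^2$. Thus \eqref{eq:step1} and \eqref{eq:step2} still hold, and the rest of both proofs is unchanged.\qed

\subsection{Proof of Proposition~\ref{prop:duo}}

Let $v_0=-\ln2$ and $\psi(y)=y-\frac92\Lambda(y)$. Then
\[
G^1-G^2=\psi(v^1)-\psi(v^2),\qquad\psi'(v_0)=0,\qquad\psi''(v_0)=-\tfrac13 .
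\]
Write $\gamma=\gamma^*+(h_\theta,h_1,h_2)/\sqrt N$ and $y=(h_1+h_2,\,h_1-h_2)$. The information for each $v^j$ is $2/9$. Hence the $y$-coordinates of $(\Lambda^{-1}(\hat P^1),\Lambda^{-1}(\hat P^2))$ converge in distribution to $X=(X_1,X_2)$. By Skorokhod's representation, we take this convergence to be almost sure. The function $N[Q_N(\gamma)-Q_N(\gamma^*)]$ is concave in $y$ and converges locally uniformly to $(\|X\|^2-\|y-X\|^2)/18$.

\emph{Result 1.} Near $v_0$, write $\psi=\psi(v_0)-\chi^2$, where $\chi$ is analytic, $\chi(v_0)=0$, and $\chi'(v_0)\neq0$. The functions $G^1$ and $\chi_\pm=\chi(v^1)\pm\chi(v^2)$ are local coordinates at $\gamma^*$, and $G^2=G^1+\chi_+\chi_-$. Locally, then, $\M=\{G^1=0,\ \chi_+\chi_-=0\}$, and
\[
\dist(\gamma,\M)\le C\big(|G^1|+\min\{|\chi_+|,|\chi_-|\}\big)\le C\|G\|^{1/2}.
\]
The tangent cone is $\{h_\theta=y_1,\ y_1y_2=0\}$. By the proof of Theorem~\ref{thm:main}(3), the $y$-coordinates of the MLE converge to $(X_1,0)$ if $|X_1|>|X_2|$, and to $(0,X_2)$ if $|X_1|<|X_2|$. This gives the stated limit.

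\emph{Result 2.} Suppose that the $y$-coordinates of the current iterate converge to some $\bar y$ with $\bar y_1\ne0$. Then
\[
\sqrt N\det\nabla_vG(\bar\gamma)=\sqrt N\big[1-(1-\psi'(\bar v^1))(1-\psi'(\bar v^2))\big]\to-\bar y_1/3,
\]
so the EPL step is defined for large $N$. It maximizes the likelihood subject to the two linearized equilibrium conditions. The first of these determines $\theta$, and it gives $h_\theta=y_1+o(1)$ for bounded $y$. Their difference is
\[
\psi(\bar v^1)+\psi'(\bar v^1)(v^1-\bar v^1)=\psi(\bar v^2)+\psi'(\bar v^2)(v^2-\bar v^2).
\]
After multiplication by $2N/\psi''(v_0)$, this linear equation converges, coefficient by coefficient, to $\bar y_2y_1+\bar y_1y_2=\bar y_1\bar y_2$. By concavity, the next iterate converges to the projection of $X$ on that line:
\begin{equation}\label{eq:epl}
y^+=X-\frac{\bar y_2X_1+\bar y_1X_2-\bar y_1\bar y_2}{\bar y_1^2+\bar y_2^2}\,(\bar y_2,\bar y_1).
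\end{equation}

Starting from $y^{(0)}=X$, the recursion \eqref{eq:epl} makes each $y^{(k)}$ a rational function of $X$. Each is defined at $X=(1,0)$ and equals $(1,0)$ there. So $y_1^{(k)}$ is not the zero function, and it is nonzero almost surely. This justifies every step of the induction and shows that $\sqrt N(\hat\theta_{k,\mathrm{EPL}}-\theta^*)\to y_1^{(k)}$.

\emph{Result 3.} If $\bar v^1=\bar v^2$ and the step is defined, then for each $\theta$ the linear system for $v$ is unchanged by exchanging the firms. Its unique solution is therefore symmetric. So every iterate that is defined is symmetric, and so is any limit of the iterates. By the proof of Result 1, all MLEs are asymmetric for large $N$ when $|X_2|>|X_1|$. This event has probability $1/2$.

\emph{Result 4.} At the stated equilibrium, $\det\nabla_vG=1-(\frac92\Lambda'(v_0+1/N))^2\ne0$, so the equilibrium is regular. Its parameter differs from $\theta^*$ by $O(1/N)$. The Kullback--Leibler divergence between the two laws of the sample is $O(N\cdot N^{-2})$, so their total variation distance tends to zero. All the limits above therefore carry over.\qed

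\end{document}
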